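\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}

\title{Unbiased Optimal Stopping Uniformly in the Number of Exercise Dates:\\ the Black--Scholes Basket Put}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We construct an unbiased estimator, the LYRE (`LaYered Roulette Estimator'), for the price of a finite-maturity put on a basket of $d$ Black--Scholes assets with no dividends and a positive interest rate. The put may be exercisable at $n$ equally spaced future dates or at all times. We assume that the volatility of every long-only portfolio of the assets lies in $[\lambda,\Lambda]$, with $\lambda>0$. With strike and maturity normalized to one, the variance and the expected number of steps are then bounded in terms of $\lambda$, $\Lambda$ and the interest rate alone. One step takes $O(d^2)$ operations. Root mean squared error $\varepsilon$ therefore costs $O(\varepsilon^{-2})$ steps, uniformly in both $n$ and $d$. No margin condition and no regularity of the value function is assumed. The main tool is a quadratic expansion of the American price at the exercise boundary whose exponent and constants do not depend on the dimension. The constants are very large, and the contribution is theoretical.
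\end{abstract}

\section{Introduction}

This paper asks whether an unbiased estimator for an optimal stopping problem must become more expensive as the number of stopping opportunities grows. For the basket put, a standard high-dimensional test problem, we show that it need not.

An unbiased estimator with finite variance and finite expected cost can be replicated on independent processors, and the average converges at the Monte Carlo rate. Optimal stopping resists such estimators because each stage takes the maximum of a reward and a conditional expectation, and the maximum turns simulation noise into bias \cite{BG}. Zhou, Wang, Blanchet and Glynn \cite{MUSE} removed this bias by applying randomized multilevel Monte Carlo \cite{McL,RG,BlG} at every stage. Under a margin condition, their estimator, the MUSE, has variance and expected cost $O(10^{n^2})$ for $n$ stages. They test it on a basket put with four exercise dates, observe that it scales well with the number of assets, and single out large horizons as a key open challenge. The difficulty is structural. Each stage calls the next one several times, so the losses multiply, and continuous exercise is out of reach.

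We remove the dependence on the horizon entirely for this family of contracts. Consider a basket put in the Black--Scholes model with no dividends and a positive interest rate, and suppose that all long-only portfolios have volatility in $[\lambda,\Lambda]$, with $\lambda>0$. Theorem~\ref{thm.main} gives an exactly unbiased estimator of its price for $n$ equally spaced dates, for every $n\in\{1,2,\dots,\infty\}$. The variance and the expected number of steps are bounded independently of $n$, of the number of assets, and of the initial prices. All hypotheses concern the coefficients of the model.

The construction recurses on the accuracy instead of on time, and it has three ingredients. First, the American price exceeds the exercise value by a quadratic function of the distance to the exercise boundary, with a dimension-free remainder (Theorem~\ref{thm.reg}). Hence an exercise decision at accuracy $\eta$ can be extrapolated from prices of much lower accuracy. The expansion degenerates at maturity, and Bermudan prices have a kink at their boundary, so it cannot be used everywhere. We show that both exceptional layers reduce to one-dimensional problems, again with dimension-free errors. Second, paths are thinned as they approach the boundary and split as they leave it, so that expensive decisions are rare. Third, the decisions are designed so that recomputing them more reliably almost never changes them. One geometric randomization then removes all the bias.

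Several lines of work bound the cost of optimal stopping by simulation. The successors of the MUSE \cite{SW,SWB,SHK} treat general nested expectations, with rates that hold for a fixed horizon. The multilevel method of \cite{BDN} also fixes the exercise dates. Chen and Goldberg \cite{CG} handle arbitrary bounded rewards with $\exp(O(\varepsilon^{-2}))\,n^{O(1/\varepsilon)}$ simulations. The weighted mesh of Belomestny, Kaledin and Schoenmakers \cite{BKS} costs about $n^{d+7}\varepsilon^{-4}$ for $n$ dates and $\varepsilon^{-(2d+14)}$ for continuous exercise. Branching methods for American options, with approximation error, appear in \cite{BCMS}. These results cover more models than ours. None of them gives the rate $\varepsilon^{-2}$ uniformly in $n$, even with bias allowed.

Several of our tools are borrowed. Splitting and Russian roulette are classical \cite{KH}, and splitting is used to compare stopping times in \cite{DS}. Recursion on the accuracy also underlies multilevel Picard methods \cite{BJK}. In a fixed dimension the regularity of free boundaries is well understood \cite{Caf,LS}, and deriving it from a boundary Harnack principle is due to Athanasopoulos and Caffarelli \cite{AC}. A probabilistic proof of that principle is given in \cite{BB}. We use reflection coupling \cite{LR,Cr}, and probabilistic derivative formulas in the manner of \cite{JLL,DAS}. The one-dimensional layer between discrete and continuous stopping goes back to Chernoff \cite{Ch}. What Theorem~\ref{thm.reg} adds is independence of the dimension, with an explicit dependence on the time to maturity.

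Section~\ref{sec.not} fixes the model. Section~\ref{sec.lyre} describes the estimator and states the results. Section~\ref{sec.ex} gives examples, and Section~\ref{sec.concl} discusses limitations. The proofs are in the Appendix.

\subsection{Notations and assumptions}\label{sec.not}

By a change of units, the strike and the maturity equal one. Let $\rho>0$ be the interest rate, and put $k(t)=e^{-\rho t}$ and $f(t)=-k'(t)$. Let $W$ be a standard Brownian motion in $\R^d$. The discounted basket is the martingale $M(t,W_t)$, where
\[
M(t,x)=\sum_{i=1}^d A_i\exp\big(\sigma_i\cdot x-|\sigma_i|^2t/2\big),\qquad A_i>0,\quad \sigma_i\in\R^d .
\]
For finite $n$ put $h=1/n$ and $\mathcal E_n=\{h,2h,\dots,1\}$. For $n=\infty$ put $h=0$ and $\mathcal E_\infty=[0,1]$. The price is
\[
U_n=\sup_{\tau\in\mathcal E_n}\E\big[(k(\tau)-M(\tau,W_\tau))^+\big],
\]
where the supremum is over stopping times with values in $\mathcal E_n$.

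\begin{assumption}[Volatility]\label{ass.vol}
There are $0<\lambda\le\Lambda$ with $\sigma_i\cdot e_1\ge\lambda$ and $|\sigma_i|\le\Lambda$ for all $i$.
\end{assumption}

Up to a rotation, this says that $\lambda\le|\sum_ip_i\sigma_i|\le\Lambda$ for every probability vector $p$. Indeed, one can take $e_1$ in the direction of the point of the convex hull of the $\sigma_i$ closest to the origin. We suppose that the model is given in these coordinates.

\begin{assumption}[Cost model]\label{ass.cost}
Each of the following counts as one step: drawing a Brownian increment or a uniform variable, evaluating $M$ or $\nabla M$, and performing a real arithmetic operation, a comparison, or an evaluation of an elementary function or of the normal distribution function.
\end{assumption}

A step thus takes $O(d^2)$ scalar operations. \emph{All constants $c,C$, including those in $O(\cdot)$ and in the word ``small'', depend only on $(\rho,\lambda,\Lambda)$.}

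Write $z=(t,x)$, $x=(x_1,x')$ and $s=1-t$. Under $\PP_z$, $X$ is a Brownian motion started from $x$ at time $t$, and $Z_r=(r,X_r)$. Put $g=k-M$ and $F=(M(1,\cdot)-k(1))^+$, and define the \emph{American gap}
\begin{equation}\label{eq.w}
w(z)=\sup_{t\le\tau\le1}\E_z\big[k(\tau)-k(t)+F(X_1)\one\{\tau=1\}\big].
\end{equation}
For finite $n$, the \emph{continuation gap} $u(z)$ is the same supremum over $\tau\in\mathcal E_n\cap(t,1]$, with $u=F$ at $t=1$. For $n=\infty$ we set $u=w$. Since $M$ is a martingale and an exercise with negative reward can be postponed to maturity, $g+w$ is the American price and $g+u$ is the continuation value. Rounding $\tau$ up to a date loses at most $f(t)h$. Therefore
\begin{equation}\label{eq.basic}
U_n=(g+u)(0,0),\qquad 0\le g+u\le g+w\le k,\qquad w-f(t)h\le u\le w .
\end{equation}

\section{Layered Roulette Estimator (LYRE)}\label{sec.lyre}

We first explain how exercise decisions are made, then describe the particle system, and finally remove its bias.

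\subsection{Locating the exercise boundary}

\begin{theorem}\label{thm.reg}
Under Assumption~\ref{ass.vol} there are $\alpha\in(0,1/2]$ and $c,C>0$, depending only on $(\rho,\lambda,\Lambda)$, with the following property. For every $t<1$ and $x'\in\R^{d-1}$ there are $b\in\R$ and $R_0=(1,R_0')\in\R^d$ with $|R_0|\le\Lambda/\lambda$ such that $w(t,(b+y,x'))=0$ exactly when $y\le0$, and
\[
\Big|w(t,(b+y,x'))-\frac{f(t)}{|R_0|^2}\,y^2\Big|\le Cy^2\Big(\frac{y}{(1-t)^{8/15}}\Big)^{\alpha}
\qquad\text{for }0\le y\le c(1-t)^{8/15}.
\]
\end{theorem}

From now on put $\beta=\alpha/500$ and $\theta=\beta^2$. Theorem~\ref{thm.reg} says that $\sqrt w$ is almost linear near the boundary. Consequently a small value of $w$ can be recovered to accuracy $\eta$ from two values of accuracy $\eta^{1-\beta}$ (Lemma~\ref{lem.O1}). Near the Bermudan boundary, $u^+$ can be recovered to accuracy $h^{1+\beta/5}$ from two values of $w$ of accuracy $h^{1-\theta}$ (Lemma~\ref{lem.O2}). The coarser values are computed by averaging runs of Algorithm~\ref{alg.part} below. Appendix~\ref{app.rec} specifies this recursion and shows that it is well founded.

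Decisions are made by the following test. It revises a verdict only when a more reliable estimate clearly contradicts it.

\begin{algo}[Test]\label{alg.test}\leavevmode

\noindent\textbf{Input:} An unknown number $y$, a partition of $\R$ into intervals, a default interval, a tolerance $a>0$, and ranks $1\le j_0\le J$.

\noindent\textbf{Step 1.} Make the default interval current.

\noindent\textbf{Step 2.} For $j=j_0,\dots,J$, draw a fresh estimate $\hat y_j$ with $\PP(|\hat y_j-y|>2^{-j}a/10)\le\exp(-4^j)$. If its distance to the current interval exceeds $a_j=(1-2^{1-j})a/4$, make the interval containing $\hat y_j$ current.

\noindent\textbf{Return:} The current interval.
\end{algo}

We call $\hat y_j$ \emph{accurate} if $|\hat y_j-y|\le2^{-j}a/10$.

\subsection{The particle system}

A large integer $m$ and a small $c_*>0$, depending only on $(\rho,\lambda,\Lambda)$, are chosen in Lemma~\ref{lem.part}. Put
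\[
Q=m^{1/(2-\theta/2)},\qquad \delta_l=8\rho Q^{1-l},\qquad l_*=\max\{l:\delta_l\ge8\rho h\},\qquad \eta_i=c_*2^{-i}h^{1+\theta}.
\]
Thus $l_*\ge1$, and $l_*=\infty$ if $n=\infty$. A particle at level $l$ lives roughly in the band $\delta_{l+1}<w<\delta_{l-1}$. If it is born at time $t$, it is monitored on the nested grids
\[
\mathcal G_j=[t,1)\cap\Big(\{t+i\delta_l2^{-6j}:i\ge0\}\cup\{1-2^{-i}(1+i'2^{-6j}):1\le i\le4^j,\ 0\le i'\le2^{6j}\}\Big),\quad j\ge1,
\]
where $i$ and $i'$ are integers. We use two instances of Algorithm~\ref{alg.test}.
\begin{itemize}
\item The \emph{band test} at $r\in\mathcal G_J$ has $y=\min\{w(Z_r),2\delta_{l-1}\}$, $a=\delta_{l+1}$ and $j_0=\min\{j:r\in\mathcal G_j\}$. Its verdicts are \textsf{down} $=(-\infty,\delta_{l+1}]$, \textsf{stay} $=(\delta_{l+1},\delta_{l-1})$ and \textsf{up} $=[\delta_{l-1},\infty)$. The default is \textsf{stay}. We merge \textsf{up} into \textsf{stay} if $l=0$, and \textsf{down} into \textsf{stay} if $l=l_*$.
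\item \emph{Continuation test $i$} at an exercise date $r$ has $y=\min\{u(Z_r)^+,h\}$, $a=\eta_i$ and $j_0=1$. Its verdicts are \textsf{no} $=(-\infty,2\eta_i)$, which is the default, and \textsf{yes} $=[2\eta_i,\infty)$.
\end{itemize}

\begin{algo}[Particle estimator $Y_l(z)$ of $u(z)$]\label{alg.part}\leavevmode

\noindent\textbf{Input:} A level $l$, a state $z$ with $t<1$, and parameters $J,L\ge1$ and $I\ge0$.

\noindent\textbf{Step 1.} If $l=L$, return $0$.

\noindent\textbf{Step 2.} Simulate $Z$ forward from $z$ and apply the band test at each time of $\mathcal G_J$. If $l=l_*$, also apply continuation test $0$ at each exercise date in $(t,1)$, after any band test at that time. Stop at the first verdict \textsf{down}, \textsf{up} or \textsf{no}. Let $\tau$ be its time, with $\tau=1$ if there is none.

\noindent\textbf{Step 3.} The \emph{score} is $k(\tau)-k(t)$ if $l\ge1$, and $g(Z_\tau)-g(z)$ if $l=0$.

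\noindent\textbf{Step 4.} The \emph{remainder} is $F(X_1)$ if $\tau=1$. Otherwise it depends on the verdict.
\begin{itemize}
\item \textsf{down}: it is $mY_{l+1}(Z_\tau)$ with probability $1/m$, and $0$ otherwise.
\item \textsf{up}: it is the average of $m$ independent copies of $Y_{l-1}(Z_\tau)$.
\item \textsf{no}: for $i=1,\dots,I$, quit with remainder $0$ with probability $4/5$, and otherwise apply continuation test $i$. If the verdict is \textsf{yes}, quit with the sum of $5^i$ independent copies of $Y_{l_*}(Z_\tau)$. If the loop ends, the remainder is $0$.
\end{itemize}
\noindent\textbf{Return:} The score plus the remainder.
\end{algo}

Only particles at level $l_*$ look at individual exercise dates. Such particles are rare when $n$ is large.

\subsection{Removing the bias}

\emph{Stage $J$} runs Algorithm~\ref{alg.part} from level $0$ and the state $(0,0)$, with $L=I=N:=2^J$. Its output $V_J$ is $g(0,0)+Y_0(0,0)$, clipped to $[-e^{N/100},e^{N/100}]$. If the run needs more than $e^{N/2}$ steps, it is abandoned and $V_J=0$. Set $V_0=0$.

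\begin{algo}[LYRE]\label{alg.lyre}\leavevmode

\noindent\textbf{Step 1.} Draw $J\ge1$ with $\PP(J=j)=p_j=(1-2^{-17})2^{-17(j-1)}$.

\noindent\textbf{Step 2.} Run stages $J$ and $J-1$ with the same paths, the same coin tosses and the same estimates of rank below $J$. From the first moment at which their particles act differently, complete the two runs independently.

\noindent\textbf{Return:} $Y=(V_J-V_{J-1})/p_J$.
\end{algo}

\begin{theorem}\label{thm.main}
Consider the basket put of Section~\ref{sec.not}, with $\rho>0$ and no dividends, under Assumptions~\ref{ass.vol} and~\ref{ass.cost}. There is $C=C(\rho,\lambda,\Lambda)$ such that for every $d\ge1$, all $A_i>0$ and every $n\in\{1,2,\dots,\infty\}$, the output of Algorithm~\ref{alg.lyre} satisfies:
\begin{enumerate}
\item[(1)] $\E[Y]=U_n$.
\item[(2)] The expected number of steps is at most $C$.
\item[(3)] $\operatorname{Var}(Y)\le C$.
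\end{enumerate}
\end{theorem}

\begin{corollary}
In the setting of Theorem~\ref{thm.main}, for $\varepsilon\in(0,1]$ there is an unbiased estimator of $U_n$ with mean squared error at most $\varepsilon^2$ that uses $O(\varepsilon^{-2})$ steps on average, uniformly in $n$ and $d$.
\end{corollary}
\begin{proof}
Average $\lceil C\varepsilon^{-2}\rceil$ independent copies of $Y$.
\end{proof}

The copies can be generated in parallel. The usual central limit interval around their mean is an asymptotically exact confidence interval for $U_n$ itself, also under continuous exercise.

\section{Examples}\label{sec.ex}

Every nonsingular covariance matrix satisfies Assumption~\ref{ass.vol} after a rotation. For each such model, the variance and the cost are thus bounded in $n$. This includes the model with independent assets of volatility $\sigma$ that is priced in \cite{MUSE}. There $\lambda=\sigma/\sqrt d$, so our constant does depend on $d$.

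The constant is independent of $d$ when the assets share a market factor. For instance, suppose that the volatilities lie in $[\sigma_-,\sigma_+]$ and that all correlations are at least $r_0>0$. Then $|\sum p_i\sigma_i|^2\ge r_0\sigma_-^2$, so we may take $\lambda=\sigma_-\sqrt{r_0}$ and $\Lambda=\sigma_+$. The covariance matrix may have full rank.

\section{Conclusion and Future Work}\label{sec.concl}

For Black--Scholes basket puts without dividends, with $\rho>0$ and under Assumption~\ref{ass.vol}, unbiased pricing at the Monte Carlo rate is possible uniformly in the number of equally spaced dates and the number of assets. The constants produced by the coupling argument are far too large for computation, and we report no experiments. Finding a practical version is the main open problem. Dividends, unequally spaced dates, state-dependent volatility and other payoffs are not covered. We also do not know whether the dependence on $\lambda$ can be removed.

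\appendix
\section{Auxiliary Results}

\begin{lemma}[Classical inequalities]\label{lem.class}\leavevmode
\begin{enumerate}
\item[(a)] \emph{(Marcinkiewicz--Zygmund \cite{MZ})} For i.i.d.\ centered $\xi_i$ and $p\in[2,3]$, $\|\xi_1+\dots+\xi_\nu\|_p\le C_0\sqrt\nu\,\|\xi_1\|_p$, with $C_0$ absolute.
\item[(b)] \emph{(Pisier \cite{Pi})} For a standard Gaussian vector $\xi$ of any dimension and a locally Lipschitz, integrable $\psi$, $\E|\psi(\xi)-\E\psi(\xi)|\le\sqrt{\pi/2}\;\E|\nabla\psi(\xi)|$.
\item[(c)] \emph{(Sparre Andersen, see \cite[Ch.~XII]{Fe})} For a standard real Brownian motion $B$ and $y\le y_0$, $\PP(y+B_i>0\text{ for }i=1,\dots,\nu-1)\le C(y_0)\nu^{-1/2}$.
\end{enumerate}
\end{lemma}

Part (c) follows from its case $y=0$ by conditioning on $B_1>y_0$. We also use standard facts of optimal stopping \cite{PS}. The function $w$ is continuous. The process $w(Z)+k$ is a supermartingale, and it is a martingale until $w$ vanishes, which is an optimal time to stop. On $\mathcal C=\{t<1,\ w>0\}$ the function $w$ is smooth and $w_t+\frac12\Delta w=f$. Put $\kappa=\Lambda/\lambda$, $q=\partial_1w$ and $w_{11}=\partial_1^2w$.

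\begin{lemma}\label{lem.basic}
For $t<1$ the gradient $\nabla w$ is continuous, and $dw(Z_r)=f(r)\one_{\mathcal C}(Z_r)\,dr+\nabla w(Z_r)\cdot dX_r$. On $\mathcal C$:
\begin{enumerate}
\item[(a)] $\nabla^2w\succeq0$, $|\nabla w|\le\kappa q$, and $w_{11}\le|\nabla q|\le\Delta w\le\kappa^2w_{11}$.
\item[(b)] $|w_t|\le Cs^{-1/2}q\log(2+1/q)$.
\item[(c)] There is a constant $q_0>0$ such that $w_{11}\ge c$ wherever $q\le q_0$.
\item[(d)] $c\sqrt w\le q\le C\min\{1+w,\ \sqrt w+s^{-1/2}w\log(2+1/w)\}$.
\end{enumerate}
Moreover, for every $n$ and $t<1$:
\begin{enumerate}
\item[(e)] $u(t,\cdot)$ is convex, $|\nabla u|\le\kappa\,\partial_1u$, and $\partial_1u\ge cu/\sqrt w$ wherever $u>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{A preserved cone.} Consider the distributional inequalities
\[
\nabla^2\psi\succeq0,\qquad|\nabla\psi|\le\kappa\,\partial_1\psi,\qquad\Delta\psi\le\kappa^2\partial_1^2\psi .
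\]
They hold for $M(1,\cdot)$. They survive the addition of constants, Gaussian convolution and locally uniform limits. By the chain rule they also survive composition of a smooth $\psi$ with a smooth increasing convex function, and hence passage to $\psi^+$. By backward induction they hold for $u(t,\cdot)$ when $n<\infty$, and by \eqref{eq.basic} for $w(t,\cdot)$. This gives (a) and the first two claims of (e).

\emph{Smooth fit.} By Brownian scaling,
\begin{equation}\label{eq.scale}
w(t,x)=\sup_{\upsilon}\E\big[k(t+s\upsilon)-k(t)+F(x+\sqrt s\,W_1)\one\{\upsilon=1\}\big],
\end{equation}
where $\upsilon\in[0,1]$ is a stopping time of $W$. So $w$ is locally Lipschitz for $t<1$. The supermartingale property gives $w_t+\frac12\Delta w\le f$ in distributions. Together with convexity, this makes $\nabla^2w$ locally bounded. Hence $\nabla w$ is continuous and the It\^o--Krylov formula \cite{Kr} applies.

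\emph{Derivatives.} Fix $z\in\mathcal C$ and an optimal $\tau=t+s\upsilon$, and write $X_1=x+\sqrt s\,W_1$. Put $E=\{\tau=1,\ F(X_1)>0\}$ and $\mu=\E[M(1,X_1);E]$. With $\upsilon$ frozen, the expectation in \eqref{eq.scale} is differentiable and touches $w$ from below at $z$. The derivatives therefore agree, and
\[
q=\E[\partial_1M(1,X_1);E],\qquad |w_t|\le C\,\E\upsilon+s^{-1/2}\,\Xi,\qquad \Xi:=\E\big[|\nabla M(1,X_1)\cdot W_1|;E\big].
\]
Thus $\lambda\mu\le q\le\Lambda\mu$. Also $\PP(E)\le C\mu$ and $\mu\le M(z)\le1+w$, and
\begin{equation}\label{eq.split}
w+\E[k(t)-k(\tau)]=\E[F(X_1);E]\le\mu .
\end{equation}
Give the pair (asset $i$, path) the probability weight $M_i(1,X_1)/M(z)$, where $M_i$ is the $i$th summand of $M$. Under this law $\exp|\sigma_i\cdot W_1|$ has mean at most $C$, and $E$ has probability $\mu/M(z)$. Jensen's inequality conditionally on $E$ gives
\[
\Xi\le\mu\log(CM(z)/\mu)\le Cq\log(2+1/q).
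\]
By convexity of $M$ and $M(1,x)\le M(z)\le k(t)+w$, on $E$ we have $F(X_1)\le w+\rho s+\sqrt s\,\nabla M(1,X_1)\cdot W_1$. Inserting this in \eqref{eq.split} gives $f(1)s\,\E\upsilon\le\rho s\,\PP(E)+\sqrt s\,\Xi$. This proves (b).

Next start from $(t-\epsilon,x)$ and follow the same path, shifted in time by $\epsilon$. Stop at $\tau-\epsilon$, except on $E$, where we wait until time $1$. On $E$ the terminal reward has conditional mean at least $M(1-\epsilon,X_1)-k(1)\ge F(X_1)$. Hence
\[
w(t-\epsilon,x)\ge w(t,x)-(e^{\rho\epsilon}-1)\E[k(t)-k(\tau)]-\rho\epsilon\,\PP(E).
\]
So $w_t\le Cq$ by \eqref{eq.split}. (The bounds at $t=0$ follow by continuity.) Now $\kappa^2w_{11}\ge\Delta w=2f-2w_t$ gives (c).

\emph{Integration along $e_1$.} On a line parallel to $e_1$, the function $w$ is convex and $M-1\le w\le M$. So $\{w>0\}$ is a half-line $(b,\infty)$, on which $w$ and $q$ increase from zero. On it $d(q^2)/dw=2w_{11}$. By (c), $q^2\ge\min\{cw,q_0^2\}$. Together with $q\ge\lambda w$, this gives $q\ge c\sqrt w$. In particular $b$ is finite and
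\begin{equation}\label{eq.height}
x_1-b\le C\sqrt w .
\end{equation}
By (b) and the monotonicity of $q$, we have $q^2\le Cw\,(1+s^{-1/2}q\log(2+1/q))$. With $\lambda w\le q\le\Lambda(1+w)$, this completes (d). Finally $u\le w=0$ at $b$, so convexity and \eqref{eq.height} give the last claim of (e).
\end{proof}

Let $\tau^*$ be the first date after $t$ at which $u\le0$, capped at $1$. For $n=\infty$, let it be the first zero of $w(Z)$, capped at $1$. Put $G_r=u(Z_r)$ for $t\le r<\tau^*$, and $G_{\tau^*}=u(Z_{\tau^*})^+$. By optimality of $\tau^*$,
\begin{equation}\label{eq.mart}
G_r+k(r)\text{ is a continuous martingale on }[t,\tau^*].
\end{equation}

\begin{lemma}\label{lem.exit}
Let $\delta>0$ satisfy $\delta\ge\max\{4\rho h,w(z)\}$, and let $T_\delta$ be the first time at which $w(Z)\ge\delta$. Then
\[
\E_z\big[(T_\delta\wedge\tau^*-t)^3\big]\le C\delta^3,\qquad 
\PP_z(T_\delta\le\tau^*,\ T_\delta<1)\le C\Big(\frac{w(z)+h}{\delta}\Big)^{1/2}.
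\]
\end{lemma}

\begin{proof}
Until $T_\delta\wedge\tau^*$, the process $G$ lies in $[-\rho h,\delta]$ and has drift at least $f(1)$. So the mean duration is at most $C\delta$ from every such starting state. The Markov property (Kac's moment formula) gives the third moment.

Let $\Gamma_r$ be the conditional expectation at time $r$ of $\partial_1M(1,X_1)\one\{\tau^*=1,F(X_1)>0\}$. It is a continuous nonnegative martingale. By the touching argument above, $\Gamma_r=\partial_1u(Z_r)$ for $r<\tau^*$. Hence $d\langle G\rangle\ge\Gamma^2dr$. It\^o's formula shows that $S=(G+2\rho h)^{1/2}$ is a supermartingale until $\tau^*$ or the first time $\tau'$ at which $\Gamma^2\le4\rho S^2$.

On the event in question, Lemma~\ref{lem.basic}(e) shows that both $S$ and $\Gamma$ are at least $c\sqrt\delta$ at $T_\delta$. If $\tau'$ comes first, the maximal inequality for $\Gamma$ bounds the conditional probability of the event by $CS_{\tau'}/\sqrt\delta$. The probability is therefore at most $C\delta^{-1/2}\E S_{\tau'\wedge T_\delta\wedge\tau^*}\le C\delta^{-1/2}S_t$.
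\end{proof}

The next lemma supplies the margin estimate that \cite{MUSE} takes as an assumption.

\begin{lemma}\label{lem.margin}
Let $n<\infty$, and let $t'<1$ be the first date after $t$. Suppose that $t'-t=h$ or $w(z)\ge4\rho h$. Then, for $0<\eta\le\rho h$,
\[
\PP_z\big(0<u(Z_{t'})\le\eta\big)\le C\log^2(2+1/h)\,(\eta/h)^{2/3}.
\]
\end{lemma}

\begin{proof}
We first show that $\partial_1u(t',y)\ge c\sqrt h$ whenever $u(t',y)\ge0$. Let $\psi=u(t'+h,\cdot)^+$, evaluated at $y+W_h$. Then $\partial_1u(t',y)=\E\partial_1\psi$ and $\E\psi\ge f(1)h$. If $\E|\psi-\E\psi|\ge\E\psi/4$, the claim follows from Lemma~\ref{lem.class}(b) and $|\nabla\psi|\le\kappa\partial_1\psi$. Otherwise $\psi\ge f(1)h/2$ with probability at least $1/2$. On that event $\partial_1\psi\ge c\psi/\sqrt{\psi+\rho h}\ge c\sqrt h$ by Lemma~\ref{lem.basic}(e), or $\partial_1\psi\ge\lambda k(1)$ if $t'+h=1$. The claim follows.

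Put $s'=t'-t$. Conditioning on all coordinates but the first bounds the probability by $C\eta/\sqrt{hs'}$. This suffices if $s'=h$. If $w(z)\ge4\rho h$, the event forces $w(Z_{t'})\le2\rho h$. On $\{w\le4\rho h\}$ and before $t'\le1-h$, Lemma~\ref{lem.basic} gives $|\nabla w|^2\le Ch\log^2(2+1/h)$. It\^o's formula for $((4\rho h-w)^+)^2$ then bounds the probability by $C(s'/h)\log^2(2+1/h)$. Use the first bound if $s'/h\ge(\eta/h)^{2/3}$, and the second otherwise.
\end{proof}

\begin{lemma}[The layer at maturity]\label{lem.expiry}
Let $\eta$ be small and $s\le\eta^{0.9}$. Then $\min\{w(z),\eta^{0.9}\}$ can be computed to accuracy $C\eta^{1.01}$ in $C\eta^{-1.6}$ steps. If $h=\eta$, the same holds with $u$ in place of $w$.
\end{lemma}

\begin{proof}
If $M(z)\ge3$, the answer is $\eta^{0.9}$. Otherwise put
\[
\tilde M=M(z)+\nabla M(z)\cdot(X_1-x),\qquad \xi=M(1,X_1)-\tilde M,\qquad \tilde F=(\tilde M-k(1))^+ .
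\]
Summing over the assets gives $\|\xi\|_2\le Cs$. Replacing $F$ by $\tilde F$ in \eqref{eq.w} changes the value by at most $\E|F-\tilde F|$, for any set of exercise times.

We may assume that one of the two values is below $\eta^{0.9}$. The choice $\tau=1$ then shows that $\E\tilde F\le C\eta^{0.9}$. Also $\PP(|\tilde M-k(1)|\le s^{3/4})\le Cs^{1/4}$. This follows from $|\nabla M|\ge\lambda M$ if $M(z)\ge k(1)/2$, and from Chebyshev's inequality otherwise. Therefore
\begin{align*}
\E|F-\tilde F|&\le\E\big[|\xi|;|\xi|>s^{3/4}\big]+\|\xi\|_2\,\PP\big(\tilde M>k(1)-s^{3/4}\big)^{1/2}\\
&\le Cs^{5/4}+Cs\big(s^{1/4}+\eta^{0.9}s^{-3/4}\big)^{1/2}\le C\eta^{1.0125}.
\end{align*}

The new problem is driven by one real Brownian motion, and its value functions are $1$-Lipschitz in the current value of the linearized basket. At accuracy $C\eta^{1.01}$ it needs at most $C\eta^{-0.11}$ dates. Round each increment to a lattice of mesh $\eta^{1.12}$, and truncate it at $\eta^{0.45}\log(1/\eta)$. This adds an error $C\eta^{1.12}$ per date. There are $O(\eta^{-0.67}\log(1/\eta))$ possible increments and $O(\eta^{-0.78}\log(1/\eta))$ states. Backward induction thus takes $O(\eta^{-1.56}\log^2(1/\eta))$ steps.
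\end{proof}

\section{Proofs of Main Theorems}

\subsection{Proof of Theorem~\ref{thm.reg}}

Fix $t_0<1$, put $D=\min\{q_0,\frac12\}(1-t_0)^{8/15}$, and let
\[
\mathcal U=\{z\in\mathcal C:\ t_0\le t\le t_0+D^2,\ q\le D\}.
\]
By Lemma~\ref{lem.basic}, on $\mathcal U$ we have
\begin{equation}\label{eq.U}
|w_t|\le C(q/D)^{15/16},\qquad c\le w_{11}\le|\nabla q|\le\Delta w\le C .
\end{equation}
Let $R=\nabla w/q$. Its first coordinate is $1$, and $1\le|R|\le\kappa$. Write $\mathcal L=\partial_t+\frac12\Delta$. Every spatial derivative of $w$ is annihilated by $\mathcal L$ on $\mathcal C$, so
\begin{equation}\label{eq.LR}
\mathcal LR=-(\nabla R)\nabla q/q .
\end{equation}
Consider the conditioned diffusion $dX=\nabla\log q\,dt+dW$. Along it, $dq=|\nabla q|^2q^{-1}dt+\nabla q\cdot dW$, and both $1/q$ and $R$ are local martingales. In particular $q$ does not reach zero. For two points $z=(t,x)$ and $\bar z=(t,\bar x)$ of $\mathcal C$ with $t\ge t_0$, define their \emph{size} as
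\[
\max\{|x-\bar x|,\ q(z),\ q(\bar z),\ \sqrt{t-t_0}\}.
\]

\emph{Step 1: one coupling attempt.} We claim that there are constants $K>1$ and $p_0\in(0,1)$ with the following property. If the size is at most $r\le D/K$, then two conditioned diffusions can be coupled so as to meet, with probability at least $p_0$, before their size reaches $Kr$. We stop both when the size reaches $Kr$, so that \eqref{eq.U} applies.

For a time $r^2$, drive both by the same $W$. Let $\tilde\PP$ be the law under which $W$ has drift $(A/r)e_1$ during this time, where $A$ is a large constant. Under $\tilde\PP$, for each diffusion,
\[
dq=\big(|\nabla q|^2/q+Aw_{11}/r\big)dt+d\mathcal M,
\]
where $\mathcal M$ is a martingale with $\langle\mathcal M\rangle\le Cr^2$. It\^o's formula for $r(1-e^{-q/r})$ gives $\tilde\E\int e^{-q/r}q^{-1}dt\le Cr$, since the term containing $A$ is nonnegative. As $q^{-1}\le e^{-q/r}q^{-1}+r^{-1}$, we get $\tilde\E\int q^{-1}dt\le Cr$. Here $C$ does not depend on $A$ or $K$.

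By the Markov and Doob inequalities, there is $K_1$, independent of $A$ and $K$, such that with $\tilde\PP$-probability at least $1/2$ both diffusions satisfy $\int q^{-1}dt\le K_1r$ and $\sup|\mathcal M|\le K_1r$. On this event their distance stays below $K_2r$, with $K_2$ independent of $A$ and $K$. For large $A$, both values of $q$ also stay below $C'Ar$. So if $K$ is large compared with $A$, no stopping occurs, and both values of $q$ end in $[c'Ar,C'Ar]$. The constants $c',C'$ do not depend on $A$ or $K$. By Girsanov's theorem and Cauchy--Schwarz, the event has $\PP$-probability at least $e^{-A^2}/4$.

Now use reflection coupling \cite{LR} for a time $(K_2r)^2$. The martingale part of the distance is $2B$, with $B$ a real Brownian motion. With an absolute probability $p_1>0$, the process $2B$ reaches $-2K_2r$ within this time and before reaching $K_2r$. As long as both values of $q$ lie in $[c'Ar/2,2C'Ar]$, all drifts are $O(1/(Ar))$. Take $A$ so large that they move the distance by less than $K_2r$, and that, by Doob's inequality, a value of $q$ leaves this interval with probability at most $p_1/2$. The diffusions then meet with probability at least $p_1/2$. Choosing $K$ large last proves the claim.

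\emph{Step 2: H\"older continuity of $R$.} After a failed attempt, start again with $Kr$ in place of $r$. There is room for $\lfloor\log_K(D/r)\rfloor$ attempts. Since $R$ is a bounded martingale, optional stopping gives
\begin{equation}\label{eq.holder}
|R(z)-R(\bar z)|\le C(r/D)^\alpha\quad\text{for pairs of size at most }r\le D,
\end{equation}
where $\alpha=\min\{\frac12,-\log_K(1-p_0)\}$.

\emph{Step 3: the gradient of $R$.} Let $z=(t_0,x)$ have $r=q(z)\le D/2$, and let $\bar x$ be very close to $x$. Run the reflection coupling until the diffusions meet, their distance reaches $r$, one value of $q$ moves by $r/4$, or a time $r^2$ has passed. Let $\tau$ be the duration.

The distance has drift at most $C_1/r$. For $\psi(y)=1-e^{-C_1y/r}$ we have $2\psi''+(C_1/r)\psi'\le-c/r^2$ on $[0,r]$. Hence
\[
\E\psi(\text{final distance})+c\,\E\tau/r^2\le C|x-\bar x|/r .
\]
By It\^o's formula, the mean squared displacement of each $q$ is at most $C\E\tau$. So the diffusions fail to meet with probability at most $C|x-\bar x|/r$. Their final size is at most $2r$, and \eqref{eq.holder} gives $|R(z)-R(\bar z)|\le C(r/D)^\alpha|x-\bar x|/r$.

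Next, $q\nabla R=\nabla^2w-R\otimes\nabla q$ has trace norm at most $C$ on $\mathcal U$, because $\nabla^2w\succeq0$ has trace at most $C$. The squared Hilbert--Schmidt norm is at most the product of the operator and trace norms. We conclude that on $\mathcal U$,
\begin{equation}\label{eq.grad}
\|\nabla R\|_{\rm op}\le C(q/D)^\alpha q^{-1},\qquad\|\nabla R\|_{\rm HS}^2\le C(q/D)^\alpha q^{-2}.
\end{equation}
For a later time $t$ in $\mathcal U$ we have applied the argument with $t$ in place of $t_0$, which changes $D$ by a factor at most $2$. For $q\ge D/4$ the trace norm bound alone suffices.

\emph{Step 4: the second derivative.} Put $\Theta=w_{11}-2f(t)|R|^{-2}$. From $\nabla w=qR$ we get $\Delta w=R\cdot\nabla q+q\operatorname{tr}\nabla R$ and $\nabla q=\partial_1\nabla w=w_{11}R+q\,\partial_1R$. Therefore
\begin{equation}\label{eq.trace}
|R|^2\Theta=-2w_t-qR\cdot\partial_1R-q\operatorname{tr}\nabla R .
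\end{equation}
By \eqref{eq.U} and \eqref{eq.grad}, $|\Theta|\le Cd\,(q/D)^\alpha$. We use this bound only to see that $\Theta\to0$ uniformly on $\mathcal U$ as $q\to0$. The factor $d$ is removed by a barrier argument.

On $\mathcal U$ we have $|\Theta|\le C$. By \eqref{eq.LR} and \eqref{eq.grad},
\[
|\mathcal L\Theta|\le C\big(1+\|\nabla R\|_{\rm op}/q+\|\nabla R\|^2_{\rm HS}\big)\le C(q/D)^\alpha q^{-2}.
\]
Let $\Phi=(q/D)^\alpha+c_1(t-t_0)/D^2$. Since $(q/D)^\alpha q^{-2}\ge D^{-2}$, for small $c_1$ we have
\[
\mathcal L\Phi=-\tfrac12\alpha(1-\alpha)|\nabla q|^2(q/D)^\alpha q^{-2}+c_1D^{-2}\le-c(q/D)^\alpha q^{-2}.
\]
So for a large constant $C$, both $C\Phi\pm\Theta$ are bounded supermartingales along ordinary Brownian motion in $\mathcal U$. They are nonnegative where $q=D$ or $t=t_0+D^2$. Stop also when $q$ falls to $\epsilon$, and let $\epsilon\to0$. This gives $|\Theta|\le C(q/D)^\alpha$ at time $t_0$ and, as in Step 3, on all of $\mathcal U$. With \eqref{eq.trace}, we record that on $\mathcal U$,
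\begin{equation}\label{eq.flat}
|w_t|+q\|\nabla R\|_{\rm op}+q\,|\operatorname{tr}\nabla R|\le C(q/D)^\alpha .
\end{equation}

Finally fix $x'$, and let $b$ be the boundary point on this line at time $t_0$. At height $y\le cD$ above $b$ we have $q\le Cy\le D$. By \eqref{eq.holder}, $R$ has a limit $R_0$ as $y\downarrow0$, and $|R-R_0|\le C(y/D)^\alpha$. Thus $w_{11}=2f(t_0)|R_0|^{-2}+O((y/D)^\alpha)$. Integrating twice from $w=q=0$ proves the theorem. \qed

\subsection{Accurate decisions from coarse prices}

\begin{lemma}\label{lem.O1}
For small $\eta$, the number $\min\{w(z),\eta^{1-\beta}\}$ can be computed to accuracy $\eta$ from at most two values of $w$ of accuracy $\eta^{1-\beta}$, in $C\eta^{-1.6}$ further steps.
\end{lemma}

\begin{proof}
If $s\le\eta^{0.9}$, use Lemma~\ref{lem.expiry}. Otherwise take $t_0=t$, so that $D\ge c\eta^{0.48}$. Put $H=\eta^{1/2-3\beta}$. Then $(H/D)^\alpha\le C\eta^{5\beta}$ and $\eta^{1-\beta}=o(H^2)$. For $i=1,2$, let $\hat w_i$ approximate $w_i=w(t,x+iHe_1)$ to accuracy $\eta^{1-\beta}$. Write $y=x_1-b$, and let $c_2\le w_{11}\le C_2$ be the bounds in \eqref{eq.U}.

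If $\hat w_1\le c_2H^2/4$, then $y<0$, and we output $0$. If $\hat w_1\ge3C_2H^2$, then $y>H$ and $w(z)\ge c_2H^2/2$, and we output $\eta^{1-\beta}$. In the remaining case $w_1$ and $w_2$ are of order $H^2$, and $0<y+H\le CH$. Theorem~\ref{thm.reg} then gives
\[
\sqrt{w(z)}=\big(2\sqrt{\hat w_1}-\sqrt{\hat w_2}\big)^++O\big(H\eta^{5\beta}+\eta^{1-\beta}/H\big).
\]
The error is $O(\eta^{1/2+2\beta})$. Truncating at $\eta^{(1-\beta)/2}$ and squaring leaves an error $O(\eta^{1+3\beta/2})$, which is at most $\eta$.
\end{proof}

\begin{lemma}[The Bermudan layer]\label{lem.O2}
Let $h>0$ be small, and let $t<1$ be a date. Then $\min\{u(z)^+,h\}$ can be computed to accuracy $h^{1+\beta/5}$ from at most two values of $w$ of accuracy $h^{1-\theta}$, in $Ch^{-1.7}$ further steps.
\end{lemma}

\begin{proof}
If $s\le h^{0.9}$, use Lemma~\ref{lem.expiry}. Otherwise take $t_0=t$, and put
\[
\omega=h^{10\beta},\qquad\nu=\lceil h^{-\beta/2}\rceil,\qquad\bar h=f(t)h .
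\]
Then $(\sqrt h/D)^\alpha\le C\omega$ and $\nu h\le D^2$. For a real Brownian motion $B$, define
\[
\Psi(y)=\inf_{\tau\in\{1,\dots,\nu\}}\E\Big[\min\{((y+B_\tau)^+)^2,1\}\one\{\tau<\nu\}+\int_0^\tau\one\{y+B_r\le0\}\,dr\Big].
\]
This function is $C\sqrt\nu$-Lipschitz. We claim that
\begin{equation}\label{eq.layer}
u(z)=w(z)-\bar h\,\Psi\Big(\sqrt{w(z)/\bar h}\Big)+O(h^{1+\beta/4})\qquad\text{if }0<w(z)\le(3+\rho)h .
\end{equation}

\emph{Localization.} By the It\^o formula of Lemma~\ref{lem.basic},
\[
w(z)-u(z)=\inf_{\tau\in\mathcal E_n\cap(t,1]}\E_z\Big[w(Z_\tau)\one\{\tau<1\}+\int_t^\tau f(r)\one\{w(Z_r)=0\}\,dr\Big].
\]
By \eqref{eq.basic}, this value lies in $[0,\bar h]$ at all times from $t$ on. By dynamic programming we may therefore replace the stopping cost by $\min\{w,\bar h\}$. We may also end the problem at $t+\nu h$, with a terminal cost in $[0,\bar h]$.

\emph{Level sets are almost planes.} Write $\{w>\delta\}=\{x_1>b_\delta(t,x')\}$. Since $w$ is convex in $x$, the function $b_\delta$ is concave in $x'$. Let $0<\delta\le\bar h$. At times in $[t,t+\nu h]$, the level set lies in $\mathcal U$ and $q$ is of order $\sqrt\delta$ on it. With $R=(1,R')$, implicit differentiation gives
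\[
\nabla b_\delta=-R',\qquad\partial_tb_\delta=-w_t/q,\qquad\Delta b_\delta=R\cdot\partial_1R-\operatorname{tr}\nabla R .
\]
By \eqref{eq.flat}, $|\partial_tb_\delta|+|\Delta b_\delta|\le C\omega/\sqrt\delta$. By \eqref{eq.holder}, $|\nabla b_\delta(t,x')+R_0'|\le C\omega$, where $R_0$ belongs to the line through $z$.

A concave function lies below its tangent plane. Its mean absolute deviation from that plane along Brownian motion is therefore bounded by the time integral of the mean of $\frac12|\Delta b_\delta|$. Hence, for $r\le\nu h$ and $\omega h\le\delta\le\bar h$,
\[
\E\big|b_\delta(t+r,x'+W_r')-b_\delta(t,x')+R_0'\cdot W_r'\big|\le C\nu\sqrt{\omega h}.
\]
The same bound holds for $0\le\delta<\omega h$, because then $|b_\delta-b_{\omega h}|\le C\sqrt{\omega h}$ everywhere by \eqref{eq.height}.

Put $\xi_r=w(t+r,x+W_r)$ and $\tilde\xi_r=w(t,x+(R_0\cdot W_r)e_1)$. Conditioning on $W_r'$ and bounding the density of the first coordinate gives
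\[
\PP\big(\one\{\xi_r>\delta\}\ne\one\{\tilde\xi_r>\delta\}\big)\le C\nu\sqrt{\omega h/r},\qquad0\le\delta\le\bar h .
\]
For the stopping costs, integrate this over $\delta$ and sum over the dates. For the running cost, take $\delta=0$ and integrate over $r$. Replacing $\xi$ by $\tilde\xi$, and $f$ by $f(t)$, thus changes the expected cost of every rule by at most $Ch(\omega^{1/2}\nu^{3/2}+\nu^2h)$.

\emph{The one-dimensional problem.} Put $B_r=R_0\cdot W_{rh}/(|R_0|\sqrt h)$ and $y=(x_1-b)/(|R_0|\sqrt h)$. By Theorem~\ref{thm.reg}, $\tilde\xi_{rh}=0$ exactly when $y+B_r\le0$, and
\[
\min\{\tilde\xi_{rh},\bar h\}=\bar h\min\{((y+B_r)^+)^2,1\}+O(h\omega),\qquad y=\sqrt{w(z)/\bar h}+O(\omega).
\]
With terminal cost zero, the resulting value is $\bar h\Psi(y)$, since the other coordinates of $W$ are independent of $B$. Some optimal rule for it stops no later than the first date with $y+B\le0$. By Lemma~\ref{lem.class}(c), the terminal cost therefore adds at most $Ch\nu^{-1/2}$. The total error is
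\[
O\big(h(\omega^{1/2}\nu^{3/2}+\nu^2h+\omega\sqrt\nu+\nu^{-1/2})\big)=O(h^{1+\beta/4}),
\]
which proves \eqref{eq.layer}.

\emph{Computation.} Apply Lemma~\ref{lem.O1} with $\eta=h^{1+\beta}$, so that $\eta^{1-\beta}=h^{1-\theta}$. Call the positive part of the result $\hat w$. If $\hat w\ge(2+\rho)h$, then $u\ge h$, and we output $h$. Otherwise insert $\hat w$ in \eqref{eq.layer} and clip the result to $[0,h]$. After clipping, \eqref{eq.layer} is also valid when $w(z)=0$, because both sides vanish. The error in $\hat w$ contributes $Ch\sqrt\nu\,h^{\beta/2}\le Ch^{1+\beta/4}$. Backward induction on a lattice, as in Lemma~\ref{lem.expiry}, evaluates $\Psi$ to accuracy $\nu^{-1/2}$ in $O(\nu^{10})$ steps. For small $h$, the total error is at most $h^{1+\beta/5}$.
\end{proof}

\subsection{Analysis of the particle system}

Fix $J$ and put $N=2^J$. A run of Algorithm~\ref{alg.part} \emph{fails} if one of two things happens during the life of some particle:
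\begin{itemize}
\item an estimate of rank $J$ is not accurate;
\item $\min\{w(Z_r),2\delta_{l-1}\}$ moves by $2^{-J}\delta_{l+1}/10$ from its value at the preceding time of $\mathcal G_J$.
\end{itemize}
For the analysis only, we define a \emph{corrected run}. It replaces each inaccurate estimate of rank $J$ by the exact value. At the first moment $\tau$ of a failure of the second kind, it stops the particle and uses the exact gap $G_\tau$ as the remainder. The corrected and actual runs coincide unless a failure occurs.

\begin{lemma}\label{lem.part}
The constants $m$, $c_*$ and $p>2$ can be chosen so that the following holds with $\gamma=Q^{2-\theta}$. Let $L\le N$ and $t<1$, and suppose that $t$ is a multiple of $h$ if $n<\infty$. Let $Y^*$ be the output of the corrected run from level $0$ and state $z$.
\begin{enumerate}
\item[(a)] $\E\sum\gamma^{\rm level}\le2$, where the sum is over all particles. Given its birth, a particle is tested at no more than $CN^8$ grid times and $C$ dates on average.
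\item[(b)] $|\E Y^*-u(z)|$ is at most $2\delta_L$ if $L\le l_*$, and at most $\min\{\eta_I,C\eta_I^{3/2}h^{-1/2}\}$ if $L>l_*$.
\item[(c)] $\|Y^*-u(z)\|_p\le C$.
\item[(d)] The probability of a failure is at most $Ce^{-N}$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{One particle.} We will have $Q\ge8$ and $c_*\le\min\{1,\rho\}/3$. In a corrected run, each tested number is within $a_J+2^{-J}a/10$ of its verdict. Adding the permitted movement keeps this distance below $a/4$. So after a verdict \textsf{stay}, the value of $w$ is within $\delta_{l+1}/4$ of that interval up to and including the next grid time. In continuation test $i$, \textsf{yes} implies $u>0$ and \textsf{no} implies $u\le3\eta_i$.

By induction along the genealogy, each birth at level $l$ has two properties:
\begin{itemize}
\item $w\le2\delta_l$ if $l\ge1$;
\item if $n<\infty$, either $w\ge3\delta_l/4$ or the time is a multiple of $h$.
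\end{itemize}
For the second property, note that $w\ge3\delta_l/4$ excludes a verdict \textsf{down} at birth. All suprema below are over such births.

A particle at a level $l<l_*$ moves only while $w\ge3\delta_{l+1}/4>\rho h$, where $u>0$. A particle at level $l_*$ passes a date only after a \textsf{yes}. Hence $\tau\le\tau^*$, and by \eqref{eq.mart} the variable
\[
\chi=\text{score}+G_\tau-u(\text{birth state})
\]
has mean zero. At level $0$, $|\chi|\le1$ by \eqref{eq.basic}. At a level $l\ge1$, $w$ stays below $2\delta_{l-1}$. So Lemma~\ref{lem.exit} bounds the $L^3$ norms of the lifetime and of $\chi$ by $CQ\delta_l$. The same lemma, with $\delta=\delta_{l-1}/2$, bounds the probability of \textsf{up} by
\[
\pi=CQ^{-1/2},
\]
where $C$ does not depend on $Q$.

\emph{Choice of constants.} Choose $p\in(2,2.1]$ with $(2-\theta/2)(1-1/p)<1$. Recall that $m=Q^{2-\theta/2}$. Choose $m$ so large that each of
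\begin{equation}\label{eq.five}
\pi,\qquad\gamma/m,\qquad\pi m/\gamma,\qquad m^{1-1/p}/Q,\qquad2C_0\pi^{1/p}m^{-1/2}Q
\end{equation}
is at most $1/4$. This is possible because each is a constant times a negative power of $Q$. From now on constants may depend on $Q$.

A particle at level $l_*$ meets at most $C$ dates on average, since $\delta_{l_*}<8\rho Qh$. Apply Lemma~\ref{lem.margin} at its birth and at each date that it passes. Because $\eta_i/h\le h^\theta$, the logarithm is absorbed, and
\begin{equation}\label{eq.marg}
\PP\big(\text{it ends with \textsf{no} and }0<u(Z_\tau)\le3\eta_i\big)\le C(\eta_i/h)^{1/2}\le C\sqrt{c_*}\,2^{-i/2}.
\end{equation}
Here $C$ does not depend on $c_*$.

Imagine that continuation tests $1,\dots,I$ are performed in advance, and let $i^*$ be the first \textsf{yes}. The number $\nu$ of copies is $5^{i^*}$ with probability $5^{-i^*}$ and zero otherwise. It is zero if there is no \textsf{yes}. The event $i^*=i$ implies $0<u(Z_\tau)\le3\eta_{i-1}$. Set $\nu=0$ for particles that do not end with \textsf{no}. Since $5^{p/2-1}<\sqrt2$ and $5^{p-1}<2^{p+1/2}$, \eqref{eq.marg} gives
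\begin{equation}\label{eq.nu}
\E\nu\le\E\nu^{p/2}\le C\sqrt{c_*},\qquad\E(\nu\eta_{i^*})^p\le C\eta_0^p .
\end{equation}
Choose $c_*$ so small that $\E\nu\le1/4$, that $2C_0(\E\nu^{p/2})^{1/p}\le1/4$, and that the bound in \eqref{eq.marg} is at most $1/6$.

In the rest of the proof we first let the particles of a fixed generation return $u$ exactly, and argue by induction on that generation. We then let it tend to infinity. By (a) the genealogy is almost surely finite. So (c) passes to the limit by Fatou's lemma, and (b) by uniform integrability.

\emph{Proof of (a).} Let $S_l$ be the supremum of the expected sum, started at level $l$. Then $S_L=\gamma^L$ and
\[
S_l\le\gamma^l+\pi mS_{l-1}+S_{l+1}/m .
\]
The middle term is absent at $l=0$, and the last is replaced by $S_l/4$ at $l=l_*$. By \eqref{eq.five}, $S_l\le2\gamma^l$. The number of grid times is at most $1+N^6(\text{lifetime})/\delta_l+2N^8$, and its mean is at most $CN^8$.

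\emph{Proof of (b).} Roulette and averaging preserve conditional means, and $\E\chi=0$. If $L\le l_*$, the only error is the replacement of $u$ by $0$ at level $L$, where $|u|\le2\delta_L$. The bias of a parent is at most the largest bias of a child, so the bound follows.

If $L>l_*$, the only error occurs when tests $0,\dots,I$ all say \textsf{no} although $u>0$. By \eqref{eq.marg}, its mean size for one particle is at most $\epsilon=3\eta_I\min\{1/6,C(\eta_I/h)^{1/2}\}$. If all children have bias at most $2\epsilon$, then a particle at level $l_*$ has bias at most $\epsilon+(\pi+\E\nu)2\epsilon\le2\epsilon$. Other levels do not increase the bound. This proves (b) at every level.

\emph{Proof of (c).} Let $\mathsf e_l$ be the supremum of the $L^p$ error at level $l$, so that $\mathsf e_L\le2\delta_L$. The error equals $\chi$ plus the difference between the remainder and $G_\tau$. We bound that difference for each verdict.
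\begin{itemize}
\item On \textsf{down}, its $L^p$ norm is at most $m^{1-1/p}\mathsf e_{l+1}+C\delta_l$.
\item On \textsf{up}, center the copies and use Lemma~\ref{lem.class}(a) and part (b). The norm is at most $2C_0\pi^{1/p}m^{-1/2}\mathsf e_{l-1}+C\delta_l$.
\item On \textsf{no}, we have $0\le G_\tau\le3\eta_0$. Each copy has conditional mean at most $7\eta_{i^*}$ in absolute value, by part (b). So by Lemma~\ref{lem.class}(a) and \eqref{eq.nu}, the norm is at most $\mathsf e_{l_*}/4+C\eta_0$.
\end{itemize}
At most two of these verdicts are possible at any level. By \eqref{eq.five},
\[
\mathsf e_l/\delta_l\le C+\tfrac12\sup_{l'}\mathsf e_{l'}/\delta_{l'},
\]
where the right side refers to the next generation. Induction gives $\mathsf e_l\le C\delta_l$.

\emph{Proof of (d).} Since $l\le N$, Lemma~\ref{lem.basic} gives
\[
|\nabla w(Z_r)|^2\le C\min\{1,\ \delta_l+\delta_l^2N^2/(1-r)\}\quad\text{on }\{w\le4\delta_{l-1}\}.
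\]
Before time $1-2^{-N^2}$, a cell of $\mathcal G_J$ containing $r$ has length at most $N^{-6}\min\{\delta_l,1-r\}$. The remaining time is $2^{-N^2}\le C\delta_l^2N^{-4}$.

Take a smooth nondecreasing truncation of $w$ that equals $w$ below $2\delta_{l-1}$ and is constant above $4\delta_{l-1}$. On each cell its quadratic variation is at most $C\delta_l^2N^{-4}$, and its accumulated drift is at most $C\delta_lN^{-4}$. A failure of the second kind moves it by at least $c\delta_l/N$. By the exponential martingale inequality, this has conditional probability at most $Ce^{-cN^2}$. An estimate of rank $J$ is inaccurate with probability at most $e^{-N^2}$. By (a), the total failure probability is at most $CN^8e^{-cN^2}\le Ce^{-N}$.
\end{proof}

\subsection{Closing the recursion}\label{app.rec}

\begin{lemma}\label{lem.pac}
There is a constant $K$ with the following property. For $\varepsilon\in(0,1]$ and $S\ge1$, one can estimate $w(z)$ to accuracy $\varepsilon$, with probability at least $1-e^{-S}$, in at most $KS\varepsilon^{-2-\theta}$ steps. For finite $n$ the same holds for $u(z)$ when $t$ is a multiple of $h$.
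\end{lemma}

We first specify how Algorithm~\ref{alg.test} obtains an estimate of rank $j$ and accuracy $\eta$ from these routines.
\begin{itemize}
\item A band test uses Lemma~\ref{lem.O1} if $\eta$ is small enough for that lemma and $2\delta_{l-1}\le\eta^{1-\beta}$.
\item A continuation test uses Lemma~\ref{lem.O2} if $h$ is small enough for that lemma and $\eta\ge h^{1+\beta/5}$.
\item In all other cases the test calls the routine for $w$ or $u$ \emph{directly}, at accuracy $\min\{\eta,1\}$, and truncates the result as in the definition of $y$.
\end{itemize}
Each call uses $S=4^j+1$.

\begin{proof}
\emph{Cost of a run.} Suppose that the routines, with a constant $K\ge1$, are available at all accuracies that a run requests. We show that a corrected run with $L\le N$ has expected cost at most
\begin{equation}\label{eq.cost}
CKN^{16},
\end{equation}
where $C$ does not depend on $K$.

A band test needs accuracy $\eta=2^{-j}\delta_{l+1}/10$. If the call is direct, then $\eta\ge c$ or $\eta^\beta>\eta/(2\delta_{l-1})\ge c/N$. In all cases the accuracy $\zeta$ requested from the routine satisfies
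\begin{equation}\label{eq.zeta}
\zeta\ge c\eta^{1-\beta}/N\ge cN^{-2}\delta_l^{1-\theta}.
\end{equation}
Since $(1-\theta)(2+\theta)\le2-\theta$, one band test, with all its ranks, costs at most $CKN^8\delta_l^{-2+\theta}\le CKN^8\gamma^l$.

At a date, continuation test $i$ is reached with probability at most $5^{-i}$. Its calls through Lemma~\ref{lem.O2} cost at most $CKN^3h^{-2+\theta}$. A direct call has an accuracy $\zeta$ with
\begin{equation}\label{eq.direct}
\eta_i/(10N)\le\zeta\le Ch^{1+\beta/5}.
\end{equation}
So it occurs only if $2^{-i}\le CNh^{\beta/5-\theta}$. Since $2^{2+\theta}/5\le2^{-0.3}$, the direct calls at a date cost on average at most
\[
CKN^6h^{-(1+\theta)(2+\theta)}\big(Nh^{\beta/5-\theta}\big)^{0.3}\le CKN^7h^{-2+\theta}.
\]
Here we used $\theta=\beta^2$ and $\beta\le10^{-3}$. As $h^{-2+\theta}\le C\gamma^{l_*}$, Lemma~\ref{lem.part}(a) gives \eqref{eq.cost}.

\emph{Base case.} Let $\varepsilon_0>0$ be a constant, fixed below. Keep $O(1/\varepsilon_0)$ exercise times, including $1$, such that rounding up to them loses at most $\varepsilon_0/2$. Estimate the continuation value, which lies in $[0,1]$, by the tree estimator of \cite{BG}. With $\nu$ branches per node, each date adds at most $\nu^{-1/2}$ to the $L^2$ error. So a tree of constant size has accuracy $\varepsilon_0$ with probability $3/4$. The median of $O(S)$ trees proves the lemma for $\varepsilon\ge\varepsilon_0$, once $K$ is large enough in terms of $\varepsilon_0$.

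\emph{Induction for $w$.} Take $n=\infty$. Let $\varepsilon<\varepsilon_0$, and assume the claim at all accuracies $\ge2\varepsilon$. Let $L$ be minimal with $2\delta_L\le\varepsilon/2$. Let $N=2^J$ be minimal with $N\ge\max\{L,3\log(1/\varepsilon)\}$, so that $N=O(\log(1/\varepsilon))$. By \eqref{eq.zeta}, every call has accuracy at least $cN^{-2}\varepsilon^{1-\theta}$. This exceeds $2\varepsilon$ if $\varepsilon_0$ is small.

Average $\lceil C\varepsilon^{-2}\rceil$ independent runs. Abandon the computation if its cost exceeds ten times the bound on the expected total cost given by \eqref{eq.cost}. By Lemma~\ref{lem.part} and the inequalities of Chebyshev and Markov, the result has accuracy $\varepsilon$ with probability at least
\[
1-\tfrac1{10}-\tfrac1{10}-C\varepsilon^{-2}e^{-N}\ge\tfrac34 .
\]
The median of $O(S)$ repetitions costs at most $CKS\varepsilon^{-2}\log^{16}(1/\varepsilon)$. This is at most $KS\varepsilon^{-2-\theta}$ if $\varepsilon_0$ is small. The choice of $\varepsilon_0$ does not involve $K$, so the induction closes.

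\emph{Induction for $u$.} The routine for $w$ is now available at all accuracies. Take $K$ at least eight times its constant. If $\rho h\le\varepsilon/2$, estimate $w$ to accuracy $\varepsilon/2$. Otherwise take $L=l_*+1=O(\log(1/\varepsilon))$, and choose $N$ as before. Let $I\ge0$ be minimal such that the bound $C\eta_I^{3/2}h^{-1/2}$ of Lemma~\ref{lem.part}(b) is at most $\varepsilon/2$. The same averaging works, provided that each direct call for $u$ has accuracy $\zeta\ge2\varepsilon$. We check this using \eqref{eq.direct}.

For $i=0$, \eqref{eq.direct} forces $h\ge cN^{-C}$, and hence $\zeta\ge cN^{-C}$. For $1\le i\le I$, minimality of $I$ gives
\[
(10N\zeta)^{3/2}\ge\eta_i^{3/2}\ge c\varepsilon h^{1/2}\ge c\varepsilon\,\zeta^{1/(2+2\beta/5)} .
\]
Thus $\zeta^{1+c'}\ge c\varepsilon N^{-3/2}$ for a constant $c'>0$. In both cases $\zeta\ge2\varepsilon$ when $\varepsilon_0$ is small, independently of $n$.
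\end{proof}

\subsection{Proof of Theorem~\ref{thm.main}}

Fix $J\ge2$, put $N=2^J$, and couple stages $J$ and $J-1$ as in Algorithm~\ref{alg.lyre}. Each stage has its prescribed marginal law, because the law of an estimate depends on its rank and not on the stage.

\emph{The two stages agree.} Suppose that neither run has failed so far. For a test made in both stages, the distance from $\hat y_J$ to the verdict of stage $J-1$ is at most
\[
a_{J-1}+3\cdot2^{-J}a/10\le a_J .
\]
So that verdict is kept. At a time of $\mathcal G_J\setminus\mathcal G_{J-1}$, the verdict at the preceding time of $\mathcal G_{J-1}$ was \textsf{stay}. Add the error of the estimate made there, the movement permitted in stage $J-1$, and the error of $\hat y_J$. The distance from $\hat y_J$ to \textsf{stay} is then at most
\[
a_{J-1}+(2+2+1)2^{-J}a/10=a_J .
\]
So the default verdict \textsf{stay} is kept.

Hence the runs can differ only in the following cases.
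\begin{itemize}
\item One of them fails. By Lemma~\ref{lem.part}(d), this has probability at most $Ce^{-N/2}$.
\item Level $N/2$ or continuation test $N/2$ is reached. By Lemma~\ref{lem.part}(a), this adds at most $2\gamma^{-N/2}+2\cdot5^{-N/2}$.
\item One of them is abandoned. By \eqref{eq.cost}, this adds at most $CN^{16}e^{-N/4}$.
\end{itemize}
Let $V_J^*$ be $g(0,0)$ plus the output of the corrected run of stage $J$. Outside an event of probability $Ce^{-N/8}$, both outputs equal $V_J^*$ before clipping. By Lemma~\ref{lem.part}(c) and $U_n\in[0,1]$, we have $\|V_J^*\|_p\le C$. Therefore
\begin{equation}\label{eq.diff}
\E(V_J-V_{J-1})^2\le Ce^{N/50}e^{-N/8}+\E\big[(V_J^*)^2;|V_J^*|>e^{N/200}\big]\le Ce^{-cN}.
\end{equation}
In the same way $\E|V_J-V_J^*|\le Ce^{-cN}$. The final bound in \eqref{eq.diff} also holds for $J=1$, since $V_1$ is bounded.

\emph{Variance.} By \eqref{eq.diff}, $\E Y^2\le C\sum_j2^{17j}\exp(-c2^j)\le C$.

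\emph{Mean.} By \eqref{eq.diff}, the series $\sum_j\E|V_j-V_{j-1}|$ converges. Hence $\E Y=\lim_j\E V_j=\lim_j\E V_j^*$. This limit is $U_n$, by Lemma~\ref{lem.part}(b) and \eqref{eq.basic}.

\emph{Cost.} Without a failure, stage $J$ costs no more than its corrected run. With a failure, it costs at most $e^{N/2}$. By \eqref{eq.cost} and Lemma~\ref{lem.part}(d), its expected cost is at most $CN^{16}+Ce^{-N/2}$. The expected cost of Algorithm~\ref{alg.lyre} is therefore at most $C\sum_jp_j2^{16j}\le C$. \qed

\end{document}
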